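# A Constant Optimality Gap for Budgeted Personalized Incentives with Noisy Weigh-Ins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Financial incentives can help people lose weight, but a program must divide a fixed budget among participants whose motivations it cannot observe. Li et al. (2023) propose an adaptive algorithm for this problem and state that it approaches the best deterministic schedule as the number of observed weeks grows. They leave the comparison with stochastic policies open. In this paper, we make that comparison at a fixed trial length. We study a deterministic policy that resets one price for money each week and never overspends. Its expected loss, summed over all $N$ participants, is within a constant independent of $N$ of the best randomized policy that reacts to the weigh-ins of the whole cohort. Model error adds a linear term. The result allows arbitrary hidden dynamics with bounded weights and needs no excitation, nondegeneracy, or uniqueness condition. Without such conditions, earlier guarantees for policies of this kind are of order $\sqrt N$. The improvement comes from the measurement noise, which forces any uncertain spending to respond to the price. With several budgets the gap is $O(\log N)$. If policies also react to exact binary signals from $N_g$ participants, the gap is $O(1+\sqrt{N_g})$, and the square root is necessary for this policy.

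## 1. Introduction

Behavioral programs are a standard treatment for obesity, and small weekly payments can help participants stay with them. People respond to money very differently, and a clinician can infer each person's response only from noisy data such as the readings of a home scale. All payments also come out of one budget. The clinician must therefore learn about each participant while deciding how much to spend now and how much to keep for later.

Li et al. (2023) formulate this problem and propose the Design of Incentives Algorithm (DIA), which optimizes a payment schedule as if its parameter estimates were exact. Their Theorem 1 states that, under sufficient excitation, the payments of DIA converge in probability to the set of optimal deterministic schedules as the number of observed weeks tends to infinity. This gives no bound for a trial of fixed length. Its benchmark plans along a single trajectory, although weight evolves randomly. As the authors point out, it also says nothing about the best stochastic policy, which is what their problem asks for.

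In this paper, we give a guarantee that addresses all three points. We keep the trial length fixed, retain the randomness of the dynamics, and compare against randomized policies that adapt to data from the entire cohort. Chance alone moves a cohort's demand for money by about $\sqrt N$, so one might expect a hard budget to cost that much. We show that when data arrive through a noisy scale, the cost is bounded independently of $N$.

### 1.1. Clinical setting

The model is based on Log2Lose, a 24-week trial with weekly payments for losing weight and for recording calories (Voils et al. 2018). It produces noisy weigh-ins and a weekly yes-or-no recording indicator. These two kinds of data play different roles in our bounds.

### 1.2. Related literature

#### 1.2.1. Adaptive incentives in healthcare.

The analysis of DIA builds on Mintz et al. (2017). Related work proves regret bounds over long horizons for incentivized agents (Dogan et al. 2023), for habituating arms with knapsack constraints (He and Mintz 2024), and for a single patient with observed engagement (Pulick et al. 2026). Our horizon is fixed, the states are hidden and random, and the quantity that grows is the cohort.

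#### 1.2.2. Weakly coupled sequential decision making.

Pricing a shared resource to decompose a control problem is classical (Whittle 1988, Yost and Washburn 2000, Adelman and Mersereau 2008). Over a finite horizon the resulting total gap is $O(\sqrt N)$ (Brown and Smith 2020). It improves to $O(1)$ under a nondegeneracy condition on the solution of the relaxed problem (Zhang and Frazier 2021, Gast et al. 2022, Brown and Zhang 2025).

The closest work is Brown and Zhang (2025), who analyze reoptimization for heterogeneous subproblems. Our algorithm and its week-by-week accounting are of that type, and we do not claim them as new. Yan et al. (2025) show that order $\sqrt N$ is unavoidable for a broad class of such policies in degenerate problems. With a different policy, they obtain a polylogarithmic gap for identical finite-state arms whose relaxation has a unique solution.

#### 1.2.3. Fast rates.

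In online allocation, density assumptions on the values of requests can replace nondegeneracy (Jiang et al. 2022). Here the value of a payment is the output of a dynamic program, and we assume nothing about its distribution. We use the Bernstein condition of statistical learning (Bartlett and Mendelson 2006), a volume argument from Blum and Kalai (1999), and rounding in the manner of Aubin and Ekeland (1976).

### 1.3. Contributions

1. We prove that, under Laplace measurement noise, the variance of a participant's optimal spending is at most a constant times its sensitivity to price (Proposition 2). To our knowledge this inequality is new.
2. We deduce a constant total gap against stochastic policies at a fixed horizon, with an explicit term for model error (Theorem 1). For the model of Li et al., this gives a bound for any parameter estimates and a convergence statement for the payments themselves (Corollaries 1 and 2).
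3. We show that DIA can have a gap linear in $N$ even with exact parameters (Proposition 6). We also show that the exponential form of our constant and the square-root term for binary signals are necessary for our policy (Proposition 7).

## 2. Participant behavioral model

There are $N$ participants, indexed by $u$ when needed. Payments are made at the end of weeks $1,\dots,H$. Week 1 is the week in which the policy takes over, possibly in the middle of a trial.

### 2.1. In-week and between-week dynamics

We take as given the participant response of Li et al. On day $d\in\{0,\dots,6\}$ of week $t$, caloric intake and weight satisfy
$$f_{t,d}=f_{b,t}-\alpha_da_{1,t}-\beta_da_{2,t}\hat r_t+\xi_{t,d},\qquad w_{t,d}=b_ww_{t,d-1}+c_wf_{t,d}+k_w,\tag{1}$$
where $w_{t,-1}=w_{t-1,6}$. The disturbances $\xi_{t,d}$ are independent and uniform on $[-A,A]$. The constants $b_w,c_w$ are positive, $\alpha_d=\frac{c_w}{2}\sum_{i=0}^{6-d}b_w^i$, and $\beta_d=c_wb_w^{6-d}/(4A)$.

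Here $a_{1,t}$ and $a_{2,t}$ are internal and external motivation, $f_{b,t}$ is preferred intake, and $\hat r_t$ is the anticipated reward. Let $I_t=\mathbf 1\{w_{t,0}>w_{t,6}\}$, and let $g_t\sim\text{Bernoulli}(p_t)$ be the recording indicator. After a payment $(r_t^w,r_t^c)\in[0,\bar r]^2$,
$$\begin{aligned}
a_{1,t+1}&=\gamma_1(a_{1,t}-a_{1,b})+a_{1,b}+k_1I_t+r_t^c\mathbf 1\{p_t\ge B\},\\
a_{2,t+1}&=\gamma_2(a_{2,t}-a_{2,b})+a_{2,b}+k_2r_t^wI_t,\\
p_{t+1}&=\gamma_p(p_t-p_b)+p_b+k_pg_t,\\
f_{b,t+1}&=\gamma_ff_{b,t}+\tfrac{1-\gamma_f}{7}\textstyle\sum_df_{t,d},\\
\hat r_{t+1}&=\hat r_t+\nu_tI_t(r_t^w-\hat r_t),
\end{aligned}\tag{2}$$
with known averaging weights $\nu_t\in[0,1]$. The vector $\theta$ collects the initial state and the individual coefficients. It lies in a compact set $\Theta$ on which $p_t$ stays in $(0,1)$. All states are then bounded, and we impose no further clipping. The loss is a measurable function $\mathcal L(w_{H+1,6})\in[0,1]$, such as the indicator of missing a target weight.

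### 2.2. General form of the model

Our analysis uses only the following structure.

**Assumption 1.** Participants are independent. Each has a hidden random element $\omega$ and a fixed schedule of observations and payment dates, with the following properties.

1. Each payment $r$ comes from a finite menu and has a cost $c(r)\in\mathbb R_+^J$. The menu contains an option $0$ with zero cost.
2. There are at most $n$ weigh-ins, where $n\ge1$. The $i$th returns $X_i+\epsilon_i$. The weight $X_i$ is a measurable function of $\omega$ and the earlier payments, with values in a fixed interval of length $\Delta$. The errors are independent of each other and of $\omega$, with density $\varphi(x)=e^{-|x|/\sigma}/(2\sigma)$.
3. The loss $\ell\in[0,1]$ is a measurable function of $\omega$ and the payments.

Menus and costs may depend on the participant and the week. The dynamics (1)–(2), with the Laplace errors used by Li et al., satisfy Assumption 1 once payments are placed on a grid. In that case $J=1$ and $c(r)=r^w+r^c$. The element $\omega$ consists of $\theta$, the disturbances, and uniform variables that generate the $g_t$. The law of $\theta$ may be a prior, a posterior from earlier data, or a point estimate. Taking $J>1$ allows weekly caps, and so covers partially observed restless bandits with capacity limits.

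We call a participant *tracked* if policies may also observe that person's future recording indicators. In general, these are binary functions of $\omega$ and earlier payments whose two values both have positive conditional probability. Let $N_g$ be the number of tracked participants.

A *stochastic policy* chooses all payments using a random seed and everything observed so far about the cohort. Its total cost must be at most $G\in\mathbb R_+^J$. Let $\mathrm{OPT}$ be the infimum of $\mathbb E\sum_u\ell_u$ over these policies. Even when $N_g=0$, both kinds of payment are available, and the class contains every feasible deterministic or randomized schedule.

## 3. Prediction of participant spending

In this section, we attach a price to money and study how new data change a participant's planned spending.

### 3.1. Characterizing plans at a fixed price

A history $h$ lists one participant's observations and payments. Bayes' rule defines the posterior of $\omega$ at every history. A *plan* from $h$ sets each later payment as a measurable function of that participant's observations between $h$ and the payment. Write $C$ for the total cost of these later payments. For $\lambda\in\mathbb R_+^J$, define
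$$V(h;\lambda)=\min_\pi\mathbb E_h^\pi[\ell+\lambda\cdot C].$$
After the last payment, $V(h;\lambda)=\mathbb E_h\ell$. Before an observation $Y$ and before a payment, respectively,
$$V(h;\lambda)=\mathbb E_hV(h,Y;\lambda),\qquad V(h;\lambda)=\min_r\{\lambda\cdot c(r)+V(h,r;\lambda)\}.\tag{3}$$
The *$\lambda$-plan* selects the first minimizer in a fixed ordering of the menu. The function $V(h;\cdot)$ is concave, continuous, and nondecreasing. It takes values in $[0,1]$ because paying nothing is allowed. In particular, every payment of the $\lambda$-plan has $\lambda\cdot c(r)\le1$.

For cohort histories $\mathbf h=(h_u)$, put
$$\Phi(\mathbf h,G)=\max_{\lambda\ge0}\Big\{\sum_uV_u(h_u;\lambda)-\lambda\cdot G\Big\}.\tag{4}$$
Fix $\Lambda>0$ such that every positive cost coordinate is at least $1/\Lambda$.

**Proposition 1.** *The maximum in (4) is attained in $\mathcal B=\prod_j[0,\min\{\Lambda,N/G_j\}]$, where $N/0=\infty$. Moreover, $\Phi(\emptyset,G)\le\mathrm{OPT}$.*

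This is the usual Lagrangian bound. Complete proofs of all results are in the appendix.

### 3.2. Variance and price sensitivity

Fix $\lambda$ and a direction $v$ such that $\lambda\pm\eta v\ge0$ for small $\eta>0$. Define
$$Q_\eta(h)=2V(h;\lambda)-V(h;\lambda+\eta v)-V(h;\lambda-\eta v),\qquad \kappa(h)=\liminf_{\eta\downarrow0}\frac{Q_\eta(h)}{\eta^2}\in[0,\infty].$$
For $J=1$ and $v=1$, the quantity $\kappa$ is the rate at which expected spending falls as the price rises.

**Proposition 2.** *Let $K=8n\,e^{3n\Delta/\sigma}$. For an untracked participant and every history $h$, the $\lambda$-plan satisfies*
$$\operatorname{Var}_h(v\cdot C)\le K\kappa(h).$$

The proof considers a plan that misreads one weigh-in by $\delta$. The shape of the Laplace density makes this plan suboptimal by only $O(\delta^2)$. If misreading changed expected spending by much more than $\delta\sqrt\kappa$, a small change of price would make the misreading plan better than optimal. This bounds the variation of expected spending across readings, and backward induction combines the weigh-ins.

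The proposition says that the observations that make spending uncertain also leave some participants nearly indifferent between spending levels. Nondegeneracy conditions assume that such participants exist. Here their existence follows from the noise.

### 3.3. Effect of one week of data

Fix histories $\mathbf h$ at the start of a week and a remaining budget $G$. Let the $h_u'$ be independent draws of the histories after that week's observations. Put $F_u(\lambda)=V_u(h_u';\lambda)$ for untracked participants and $F_u(\lambda)=V_u(h_u;\lambda)$ for tracked ones. Let $F(\lambda)=\sum_uF_u(\lambda)-\lambda\cdot G$, and let $\lambda^\circ\in\mathcal B$ maximize $\mathbb EF$. Define
$$Z(\lambda)=F(\lambda)-F(\lambda^\circ),\qquad\psi(\lambda)=-\mathbb EZ(\lambda)\ge0.$$

**Proposition 3.** *For every $\lambda\in\mathcal B$, $\operatorname{Var}Z(\lambda)\le20K\psi(\lambda)$.*

This Bernstein condition follows by applying Proposition 2 at a suitable point between $\lambda^\circ$ and $\lambda$. Combined with concavity, it controls the maximum of $Z$. From now on we assume that $J=1$ or $N_g=0$, and we set
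$$\Gamma=\begin{cases}\min\{1+2\sqrt N,\ 900K+2\sqrt{N_g}\},&J=1,\\[2pt]21JK\ln\big((J+1)N\big),&J\ge2.\end{cases}\tag{5}$$

**Proposition 4.** *We have $\mathbb E\,\Phi(\mathbf h',G)\le\Phi(\mathbf h,G)+\Gamma-J$.*

## 4. Financial incentive optimization

We now turn these estimates into a guarantee for a policy that respects the budget on every sample path.

### 4.1. Algorithm for personalized incentive design

At a payment date, consider the pairs (expected loss, expected remaining cost) of the plans for participant $u$ that begin with payment $r$. Let $\mathcal P_{ur}$ be their closed convex hull. With remaining budget $G$, the primal form of (4) is
$$\begin{aligned}\min\ &\sum_{u,r}x_{ur}L_{ur}\\\text{subject to: }&\sum_{u,r}x_{ur}C_{ur}\le G,\quad\sum_rx_{ur}=1\ \ \forall u,\quad x\ge0,\quad(L_{ur},C_{ur})\in\mathcal P_{ur}.\end{aligned}\tag{6}$$

**Algorithm 1: Repriced Incentives Algorithm (RIA).** In each week:

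1. Update each participant's posterior.
2. Solve (6) with the remaining budget. Holding the optimal pairs $(L_{ur},C_{ur})$ fixed, choose a basic optimal $x$.
3. Pay $r$ to participant $u$ if $x_{ur}=1$. Pay $0$ to anyone whose weights $x_{ur}$ are fractional.

Ties are resolved by a fixed measurable rule. For $J=1$, step 2 is a search for one price, and evaluating a price requires $N$ separate dynamic programs (3). We treat these single-participant programs as solved exactly.

**Proposition 5.** *If RIA moves from $(\mathbf h,G)$ to $(\mathbf h^+,G^+)$ by making its payments, then $G^+\ge0$ and $\Phi(\mathbf h^+,G^+)\le\Phi(\mathbf h,G)+J$.*

### 4.2. Optimality against stochastic policies

The model used for planning need not be correct. Stars denote quantities under the true model, which has the same menus, costs, and schedules. Let $e_u$ be the supremum over plans of the total variation distance between the planning law and the true law of participant $u$'s observations and loss.

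**Theorem 1.** *Suppose that both models satisfy Assumption 1. Then RIA never exceeds the budget, and*
$$\mathbb E^*\sum_u\ell_u-\mathrm{OPT}^*\ \le\ \mathbb E^*\sum_u\ell_u-\Phi^*(\emptyset,G)\ \le\ H\Gamma+3(H+1)\sum_ue_u.$$
*In particular, with a correct model, one budget, and $N_g=0$, the gap for the whole cohort is at most $900HK$ for every $N$ and $G$.*

The proof adds the bounds of Propositions 4 and 5 over the weeks. A correct model does not require known individual parameters. If these are drawn from the planning prior, then $e_u=0$ and the benchmark is the policy that learns and pays optimally.

The next corollary uses the benchmark that knows the true parameters, as Li et al. do. Say that $\theta$ and $\theta'$ *match* if they give the same indicators $\mathbf 1\{p_t\ge B\}$ along every recording sequence.

**Corollary 1.** *In model (1)–(2), run RIA with any estimates $\hat\theta_u\in\Theta$ computed from earlier data, and with payments restricted to multiples of $\rho$. Let $\mathrm{OPT}^*_c$ be the optimal value over stochastic policies that know every $\theta_u^*$ and may pay any amounts in $[0,\bar r]^2$. Then*
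$$\mathbb E^*\sum_u\ell_u\le\mathrm{OPT}^*_c+H\Gamma+C_0\sum_u\Big(\|\hat\theta_u-\theta_u^*\|+\rho+\mathbf 1\{\hat\theta_u,\theta_u^*\text{ do not match}\}\Big),$$
*where $C_0$ does not depend on $N$, $G$, $\rho$, or $\mathcal L$.*

Sufficiently accurate estimates match unless $p_t=B$ exactly on some recording sequence. The choice $\rho=1/N$ makes the grid term constant.

The term $H\Gamma$ does not vanish for fixed $N$. It is the cost of planning one participant at a time. Solving the joint planning problem exactly would instead give a gap of at most $2N\sum_ue_u$ in Theorem 1, since exchanging the model of participant $u$ changes any policy's expected loss by at most $Ne_u$.

We also obtain convergence of the payments themselves.

**Corollary 2.** *Let $J=1$ and $G=N\bar G$. Suppose that all participants share a fixed true model and that $N^{-1}\sum_ue_u\to0$. Let $\lambda^*$ maximize $V^*(\emptyset;\lambda)-\lambda\bar G$, and let $R^*(h)$ be the set of minimizing payments in (3) for the true model at $\lambda^*$. For a uniformly chosen participant, the probability that every RIA payment lies in $R^*(h)$ at its history $h$ tends to one as $N\to\infty$.*

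## 5. Analytical studies

### 5.1. Comparison with DIA

DIA plans along one trajectory per participant. The next result holds whether its planning problem sets the disturbances to zero or lets the optimizer choose them.

**Proposition 6.** *For every $N$ divisible by 30, there is an instance of (1)–(2) with known parameters in which the expected loss of DIA exceeds that of a fixed feasible schedule by at least $3N/20$.*

DIA buys exactly enough weight loss to reach the target along its planned trajectory, and it leaves no margin for noise. Hence no $o(N)$ guarantee against stochastic policies is possible for DIA itself.

### 5.2. Sharpness of the guarantee

**Proposition 7.** *There is an absolute constant $N_0$ with the following property. For every $N=8k^2\ge N_0$ with $k$ an integer, there is a correctly specified instance of Assumption 1 with $H=2$ and $J=1$ on which RIA has gap at least $\sqrt N/20$, in each of these settings:*

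1. *half of the participants are tracked;*
2. *nobody is tracked, $\Delta\ge6\sigma$, and $N\le e^{n\Delta/(4\sigma)}$.*

Thus, for $\Delta\ge6\sigma$ and large $n\Delta/\sigma$, the worst gap of RIA over all untracked cohorts with $H=2$ and $J=1$ is $\exp(\Theta(n\Delta/\sigma))$. These examples use the general model and not the particular dynamics (1)–(2).

### 5.3. Managerial insights

1. *One weekly price is enough to coordinate a large cohort.* When decisions rest on weigh-ins, lotteries and joint planning together improve the total outcome by at most a constant.
2. *Individual plans should account for noise.* Proposition 6 shows that better estimates cannot repair a plan built on one trajectory.
3. *Reserves matter when payments depend on nearly exact signals.* In Proposition 7, the better policy holds back an extra amount of order $\sqrt N$.

## 6. Conclusion

We have shown that weekly repricing is within a constant of the best stochastic policy based on weigh-ins, at a fixed trial length and under a hard budget. The constant $K$ is enormous at clinical parameter values, so the result settles the order of the gap in $N$ and does not give a useful number for a small trial. We do not prove consistency of any estimator. When policies use the future recording indicators of the whole cohort, our guarantee is only $O(\sqrt N)$. Smaller constants for specific dynamics and better policies for binary signals remain to be studied.

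## Appendix. Proofs of results in the text

### A.1. Proof of Proposition 1

If $\lambda_j\ge\Lambda$, a payment with $c_j(r)>0$ has $\lambda\cdot c(r)\ge1\ge V(h,0;\lambda)$ and can be dropped from (3). By backward induction, $V$ is constant in $\lambda_j$ on $[\Lambda,\infty)$, so we may take $\lambda_j\le\Lambda$. If $\lambda_jG_j>N$, the objective in (4) is negative, whereas it is nonnegative at zero. Continuity gives the first claim.

Now fix a stochastic policy and a participant $u$. Condition on the seed and on the hidden elements and measurement errors of everyone else. The others' observations are then determined by their payments. By induction over the weeks, every payment is a function of the earlier observations of $u$. The policy therefore acts on $u$ as a plan, which we call the *induced plan*. By independence, the conditioning does not change the law of the hidden element and errors of $u$. Hence $\mathbb E[\ell_u+\lambda\cdot C_u]\ge V_u(\emptyset;\lambda)$. Sum over $u$ and use $\sum_uC_u\le G$. ∎

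### A.2. Proof of Proposition 2

Rescale so that $\sigma=1$, and let $K_j=8je^{3j\Delta}$. When no weigh-ins remain, the variance is zero. We show by backward induction that $\operatorname{Var}_h(v\cdot C)\le K_j\kappa(h)$ when $j\ge1$ remain.

Suppose first that a payment is next and that the $\lambda$-plan pays $r$. Then $V(h;\lambda')\le\lambda'\cdot c(r)+V(h,r;\lambda')$ for all $\lambda'\ge0$, with equality at $\lambda$. So $Q_\eta(h)\ge Q_\eta(h,r)$. The variance is the same at $h$ and at $(h,r)$, and the claim carries over.

Suppose now that a weigh-in $Y=X+\epsilon$ is next. We may assume that $X\in[0,\Delta]$ and $\kappa(h)<\infty$. The density of $Y$ is $q(y)=\mathbb E_h\varphi(y-X)$. Write $\mathbb E_y$ for expectation given $(h,y)$, and $\pi_y$ for the $\lambda$-plan from $(h,y)$.

Let $W_y$ and $M_y$ be the values of $\ell+\lambda\cdot C$ and $v\cdot C$ when $\pi_y$ is followed after this weigh-in, whatever the actual reading. For fixed $y$, they are functions of $\omega$ and the later errors only. For any such function $U$, we have $\mathbb E_yU=\mathbb E_h[\varphi(y-X)U]/q(y)$. For $\delta>0$, define
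$$\mu(y)=\mathbb E_yM_y,\qquad s^2(y)=\operatorname{Var}_yM_y,$$
$$S(y)=\mathbb E_y[W_{y-\delta}-W_y]\ge0,\qquad D(y)=\mathbb E_y[M_{y-\delta}-M_y].$$

*Step 1: misreading has a second-order cost.* For real $x$, let
$$T_x=\int\mathbb E_h[\varphi(y-X)W_{y-x}]\,dy=\int\mathbb E_h[\varphi(y+x-X)W_y]\,dy.$$
Optimality of $\pi_y$ gives $T_x\ge T_0$, and $T_0=V(h;\lambda)\le1$. Since $e^{-|z|}=\min\{e^z,e^{-z}\}$, we have $\varphi(z+\delta)+\varphi(z-\delta)\le2\cosh(\delta)\varphi(z)$. As $W_y\ge0$, this yields $T_\delta+T_{-\delta}\le2\cosh(\delta)T_0$. Therefore
$$\mathbb ES(Y)=T_\delta-T_0\le2(\cosh\delta-1).\tag{7}$$

*Step 2: its effect on spending is controlled by $\kappa$.* Using the plans $\pi_y$ and $\pi_{y-\delta}$ at the perturbed prices gives
$$V(h,y;\lambda\pm\eta v)\le V(h,y;\lambda)\pm\eta\mu(y)+\min\{0,\ S(y)\pm\eta D(y)\}.$$
Adding the two inequalities shows that $\eta|D(y)|\le S(y)+Q_\eta(h,y)$. By (3) and (7),
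$$\eta\,\mathbb E|D(Y)|\le2(\cosh\delta-1)+Q_\eta(h).$$
Fix $a>\sqrt{\kappa(h)}$, set $\delta=a\eta$, and let $\eta\downarrow0$ along a sequence attaining $\kappa(h)$. Along this sequence,
$$\limsup\ \delta^{-1}\mathbb E|D(Y)|\le a+\kappa(h)/a\le2a.\tag{8}$$

*Step 3: the variation of $\mu$.* We have
$$\mu(y)-\mu(y-\delta)=-D(y)+(\mathbb E_y-\mathbb E_{y-\delta})M_{y-\delta}.$$
The density of the posterior at $y$ with respect to the posterior at $y-\delta$ is
$$\frac{\varphi(y-X)}{\varphi(y-\delta-X)}\cdot\frac{q(y-\delta)}{q(y)}.$$
Both factors lie in $[e^{-\delta},e^\delta]$, and the second is not random. So this density ranges over an interval of length at most $e^{2\delta}-1$, and its standard deviation is at most half of that. Cauchy–Schwarz gives
$$|\mu(y)-\mu(y-\delta)|\le|D(y)|+\tfrac12(e^{2\delta}-1)\,s(y-\delta).\tag{9}$$

The posterior, and hence $\pi_y$ and $\mu(y)$, is constant on $y\le0$ and on $y\ge\Delta$. Thus the left side of (9) vanishes outside $[0,\Delta+\delta]$. On that interval $q(y)\ge\frac12e^{-\Delta-\delta}$. Everywhere, $q(y)\le e^\delta q(y-\delta)$ and $q\le\frac12$. Multiply (9) by $q(y)$, integrate over the interval, and apply Cauchy–Schwarz again:
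$$\tfrac12e^{-\Delta-\delta}\int|\mu(y)-\mu(y-\delta)|\,dy\le\mathbb E|D(Y)|+\tfrac12(e^{2\delta}-1)e^\delta\sqrt{\tfrac{\Delta+\delta}{2}\,\mathbb Es^2(Y)}.$$

The moving average $\delta^{-1}\int_{y-\delta}^y\mu$ has total variation $\delta^{-1}\int|\mu(y)-\mu(y-\delta)|\,dy$, and it converges to $\mu$ almost everywhere. Use (8) and then let $a\downarrow\sqrt{\kappa(h)}$. It follows that, outside a null set, $\mu$ takes values in an interval of length at most
$$2e^\Delta\Big(2\sqrt{\kappa(h)}+\sqrt{\Delta\,\mathbb Es^2(Y)/2}\Big).$$
A variance is at most a quarter of the squared range, so
$$\operatorname{Var}\mu(Y)\le e^{2\Delta}\big(8\kappa(h)+\Delta\,\mathbb Es^2(Y)\big).$$

*Step 4: induction.* Since $Q_\eta\ge0$ and $\mathbb EQ_\eta(h,Y)=Q_\eta(h)$, Fatou's lemma gives $\mathbb E\kappa(h,Y)\le\kappa(h)$. The induction hypothesis then gives $\mathbb Es^2(Y)\le K_{j-1}\kappa(h)$, which also holds for $j=1$ because $s=0$ there. Using $1+\Delta e^{2\Delta}\le e^{3\Delta}$, we conclude that
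$$\operatorname{Var}_h(v\cdot C)=\operatorname{Var}\mu(Y)+\mathbb Es^2(Y)\le\big(8e^{2\Delta}+e^{3\Delta}K_{j-1}\big)\kappa(h)\le K_j\kappa(h).\qquad∎$$

### A.3. Proof of Proposition 3

Put $v=\lambda-\lambda^\circ$, and regard $F_u$ and $\psi$ as functions of $s\in[0,1]$ along $\lambda^\circ+sv$. The function $\psi$ is convex and nonnegative with $\psi(0)=0$, so it is nondecreasing. Hence
$$\int_{1/3}^{2/3}\psi''(s)\,ds\le\psi'_-(2/3)\le3\psi(1).$$
Concave functions are twice differentiable almost everywhere. We can therefore choose $s\in[1/3,2/3]$ at which every $\mathbb EF_u$ is twice differentiable and $\psi''(s)\le9\psi(1)$. At this price, $\sum_u\kappa_u(h_u)=\psi''(s)$.

For untracked $u$, let $m_u$ be the conditional mean of $v\cdot C$ given $h_u'$ under the $(\lambda^\circ+sv)$-plan. For tracked $u$, let $m_u=F_u'(s)$, which is not random. In both cases $m_u$ is a supergradient of $F_u$ at $s$. Proposition 2 gives $\sum_u\operatorname{Var}m_u\le9K\psi(1)$.

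Since $F_u\in[0,1]$, we have $|m_u|\le3$. The remainder $R_u=F_u(1)-F_u(0)-m_u$ thus satisfies $|R_u|\le4$. It is the difference of the two nonnegative numbers
$$R_u^0=F_u(s)-sm_u-F_u(0),\qquad R_u^1=F_u(s)+(1-s)m_u-F_u(1).$$
Consequently,
$$|R_u|\le3\big[(1-s)R_u^0+sR_u^1\big]=3\big[F_u(s)-(1-s)F_u(0)-sF_u(1)\big].$$
Summing expectations gives $\sum_u\mathbb E|R_u|\le3[s\psi(1)-\psi(s)]\le2\psi(1)$, so $\sum_u\mathbb ER_u^2\le8\psi(1)$. By independence and $K\ge8$,
$$\operatorname{Var}Z(\lambda)\le2\sum_u\big(\operatorname{Var}m_u+\mathbb ER_u^2\big)\le(18K+16)\psi(1)\le20K\psi(1).\qquad∎$$

### A.4. Proof of Proposition 4

Note that $\mathbb E\max_{\mathcal B}F=\Phi(\mathbf h,G)+\mathbb E\max_{\mathcal B}Z$. For each $\lambda$, the variable $Z+\psi$ is a sum of independent centered terms bounded by 2. Proposition 3 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb Ee^{\beta(Z(\lambda)+\psi(\lambda))}\le e^{20K\beta^2\psi(\lambda)},\qquad|\beta|\le\tfrac12.\tag{10}$$

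*One budget.* Fix $x>0$. If $\psi(\lambda)\le x$, then (10) with $|\beta|=1/(40K)$ bounds each of the two probabilities $\mathbb P(\pm(Z+\psi)(\lambda)\ge x)$ by $e^{-x/(80K)}$.

On one side of $\lambda^\circ$, let $\lambda_x$ be the first point of $\mathcal B$ where $\psi=x$, or the endpoint if there is no such point. Let $\lambda_m=(\lambda^\circ+\lambda_x)/2$. Except with probability $3e^{-x/(80K)}$, we have $|(Z+\psi)(\lambda_x)|<x$ and $Z(\lambda_m)<x$. Work on this event.

If $\psi(\lambda_x)=x$, then $Z(\lambda_x)<0=Z(\lambda^\circ)$, so concavity makes $Z$ negative beyond $\lambda_x$. Between $\lambda^\circ$ and $\lambda_x$, concavity gives $Z>-2x$, and therefore
$$Z(\lambda)\le2Z(\lambda_m)-Z(2\lambda_m-\lambda)<4x.$$
Treating both sides gives $\mathbb P(\max Z\ge4x)\le6e^{-x/(80K)}$. Integration yields $\mathbb E\max Z\le320(1+\ln6)K\le900K-1$.

Next, for any set $U$ of participants, we claim that
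$$\mathbb E\max_{\lambda\in\mathcal B}\sum_{u\in U}\big[V_u(h_u';\lambda)-V_u(h_u;\lambda)\big]\le2\sqrt{|U|}.\tag{11}$$
By symmetrization, the left side is at most $2\,\mathbb E\max_\lambda\sum_{u\in U}\varepsilon_uV_u(h_u';\lambda)$, with independent random signs $\varepsilon_u$. By Jensen's inequality, this does not decrease if we replace $V_u(h_u';\lambda)$ by $\mathbf 1\{\zeta_u\le V_u(h_u';\lambda)\}$, where the $\zeta_u$ are independent and uniform on $[0,1]$. The sets on which these indicators equal one are nested in $\lambda$. The maximum is thus at most the running maximum of a simple random walk with $|U|$ steps. By Lévy's maximal inequality, its mean is at most $\sqrt{|U|}$. This proves (11).

Applying (11) to everyone gives the first term in (5). Applying it to the tracked participants and adding the bound on $\mathbb E\max Z$ gives the second.

*Several budgets.* With $\beta=1/(20K)$, inequality (10) gives $\mathbb Ee^{\beta Z(\lambda)}\le1$. On $\mathcal B$, the function $F$ takes values in $[-JN,N]$, an interval of length $M=(J+1)N$. If $\hat\lambda$ maximizes $Z$, concavity gives $Z\ge\max Z-1$ on the set $(1-1/M)\hat\lambda+\mathcal B/M$. This set occupies a fraction $M^{-J}$ of $\mathcal B$. Averaging over $\mathcal B$ shows that $\mathbb Ee^{\beta(\max Z-1)}\le M^J$. By Jensen's inequality,
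$$\mathbb E\max Z\le1+20KJ\ln M\le\Gamma-J.\qquad∎$$

### A.5. Proof of Proposition 5

The set of total pairs $(L,C)$ allowed in (6), before the budget is imposed, is compact and convex, and it contains a pair with $C=0$. The minimax theorem, applied to $L+\lambda\cdot(C-G)$, shows that (6) has value $\Phi(\mathbf h,G)$.

A basic $x$ has at most $N+J$ positive entries, so at most $J$ participants are fractional. Let $U$ be the set of the others, with payments $r_u$ and pairs $(L_u,C_u)$. Then $\sum_UL_u\le\Phi(\mathbf h,G)$ and $\sum_Uc(r_u)\le\sum_UC_u\le G$. In particular, $G^+\ge0$.

For $u\in U$ and every $\lambda\ge0$, we have $\lambda\cdot c(r_u)+V_u(h_u^+;\lambda)\le L_u+\lambda\cdot C_u$. For fractional $u$, we have $V_u(h_u^+;\lambda)\le1$. Therefore
$$\sum_uV_u(h_u^+;\lambda)-\lambda\cdot G^+\le\sum_UL_u+J+\lambda\cdot\Big(\sum_UC_u-G\Big)\le\Phi(\mathbf h,G)+J.\qquad∎$$

### A.6. Proof of Theorem 1

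Feasibility follows from Proposition 5, and the first inequality from Proposition 1. Let $\mathbf h_t$ and $G_t$ be the histories and budget at the start of week $t$.

Payments are functions of observed data, so the likelihood factors over participants. Given the past, the observations of week $t$ are therefore independent across participants, and each has a law that depends only on that participant's history. Let $d_{u,t}$ be the total variation distance between the true and planning versions of this law. Changing one history changes $\Phi$ by at most one. Exchanging the laws one participant at a time and applying Propositions 4 and 5 gives
$$\mathbb E^*\Phi(\mathbf h_{t+1},G_{t+1})\le\mathbb E^*\Phi(\mathbf h_t,G_t)+\Gamma+\sum_u\mathbb E^*d_{u,t}.\tag{12}$$

Condition as in A.1, so that $u$ follows an induced plan. Consider the hybrid law that draws earlier observations from the true model and those of week $t$ from the planning model. The mean of $d_{u,t}$ is the total variation distance between the true law and this hybrid. Both are within $e_u$ of the planning law, so $\mathbb E^*d_{u,t}\le2e_u$.

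At the end, $\Phi(\mathbf h_{H+1},G_{H+1})=\sum_u\mathbb E_{h_{u,H+1}}\ell_u$. Under any plan, the variable $\ell_u-\mathbb E_{h_{u,H+1}}\ell_u$ lies in $[-1,1]$ and has planning mean zero. Its true mean is therefore at most $2e_u$. Summing (12) now gives
$$\mathbb E^*\sum_u\ell_u\le\Phi(\emptyset,G)+H\Gamma+2(H+1)\sum_ue_u.$$

Finally, the true model's $\lambda$-plan has $\ell+\lambda\cdot C\in[0,H+1]$. Evaluating it in the planning model shows that $V_u(\emptyset;\lambda)\le V_u^*(\emptyset;\lambda)+(H+1)e_u$ for every $\lambda$. Hence $\Phi(\emptyset,G)\le\Phi^*(\emptyset,G)+(H+1)\sum_ue_u$. ∎

### A.7. Proof of Corollary 1

Take matching $\theta,\theta'$ and two plans whose payments differ by at most $\rho'$ in each coordinate on every observation sequence. Put $\varepsilon=\|\theta-\theta'\|+\rho'$. We claim that the two laws of the observations and final weight are $O(\varepsilon)$ apart in total variation. The constants depend only on $\Theta,H,n,\sigma,\bar r$ and the constants in (1)–(2).

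Couple the two systems using the same disturbances in weeks $1,\dots,H$. Suppose that all earlier readings, recordings, and indicators $I_t$ agree. The current states are then values of one polynomial map at points of a compact set that are $O(\varepsilon)$ apart, so they differ by $O(\varepsilon)$. The next reading or recording can thus be coupled to agree except with probability $O(\varepsilon)$.

The next indicators $I_t$ can differ only if $|w_{t,0}-w_{t,6}|=O(\varepsilon)$. Given the earlier weeks, this has probability $O(\varepsilon)$, because the difference contains the independent uniform term $-c_w\xi_{t,6}$. In week $H+1$, use the same disturbances on days 0 to 5, and couple the last disturbance so that the final weights agree except with probability $O(\varepsilon)$. A union bound proves the claim.

Taking $\rho'=0$ gives $e_u=O(\|\hat\theta_u-\theta_u^*\|)$ for matching estimates. Otherwise we use $e_u\le1$.

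It remains to account for the grid. Fix $\lambda$ and any plan with unrestricted payments. Modify it so that, the first time it would make a payment with $\lambda c(r)>1$, it pays nothing then or later. On every sample path this does not increase $\ell+\lambda C$, and afterward that quantity is at most $H+1$. Now round its payments down. This does not increase the cost on any observation sequence, and by the claim it changes the law by $O(\rho)$. The original plan therefore has expected priced loss at least $V_u^*(\emptyset;\lambda)-O(\rho)$, uniformly in $\lambda$. The argument of A.1 gives $\Phi^*(\emptyset,G)\le\mathrm{OPT}_c^*+O(N\rho)$, and Theorem 1 completes the proof. ∎

### A.8. Proof of Corollary 2

Let $a(h,r)=\lambda^*c(r)+V^*(h,r;\lambda^*)-V^*(h;\lambda^*)\ge0$, and let $a_{u,t}$ be its value at the payment to $u$ in week $t$. Telescoping (3) and using the budget constraint gives
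$$\sum_{u,t}\mathbb E^*a_{u,t}=\mathbb E^*\sum_u(\ell_u+\lambda^*C_u)-NV^*(\emptyset;\lambda^*)\le\mathbb E^*\sum_u\ell_u-\Phi^*(\emptyset,G)=o(N).$$
So for every $\varepsilon>0$, the expected fraction of payments with $a_{u,t}>\varepsilon$ tends to zero.

Let $E_\varepsilon$ be the set of histories at which some payment has $0<a(h,r)\le\varepsilon$. The menu is finite, so $E_\varepsilon$ decreases to the empty set as $\varepsilon\downarrow0$. Under any plan, the probability of visiting $E_\varepsilon$ is at most the sum of these probabilities over the finitely many fixed payment sequences. This sum does not depend on $N$ and tends to zero with $\varepsilon$. Let $N\to\infty$ and then $\varepsilon\downarrow0$. ∎

### A.9. Proof of Proposition 6

Let one payment remain, with all participants in the same known state. Take $p_t\ge B$ and $a_{2,t}=a_{2,b}=k_1=k_2=0$. By (1)–(2), the final weight is $\bar w-\tau r^c+\zeta$, where $\tau=c_w\sum_db_w^{6-d}\alpha_d>0$ does not depend on $A$. The noise $\zeta$ has a symmetric density with support $[-z,z]$, where $z$ is proportional to $A$. Choose $A$ so that $z=\tau\bar r/8$, and set
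$$\mathcal L(w)=\mathbf 1\{w>\bar w-\tau\bar r/2\},\qquad G=N\bar r/4.$$
Paying $r^c=5\bar r/8$ to $2N/5$ participants yields $2N/5$ certain successes.

If DIA plans with zero disturbances, every optimal solution pays exactly $\bar r/2$ to $N/2$ participants. This yields $N/4$ expected successes. If DIA may choose the disturbances, it pays exactly $3\bar r/8$ to $2N/3$ participants, and almost surely nobody succeeds. In either case the gap is at least $2N/5-N/4=3N/20$. ∎

### A.10. Proof of Proposition 7

Let $M=N/2$ and $G=M$, with menu $\{0,1\}$ and $c(r)=r$. There are $M$ *early* participants with loss $(1-r_1)/20$. There are $M$ *late* participants with loss $\omega(1-r_2)$, where $\omega$ is a fair bit.

The only observations concern late participants in week 2. In setting 1, the indicator reveals $\omega$. In setting 2, there are $n$ weigh-ins of $X=\Delta\omega$. Let $P$ be the posterior probability that $\omega=1$, and let $\varrho=\int\sqrt{q_0q_1}$, where $q_\omega$ is the density of the observations. Then $\mathbb E\min\{P,1-P\}\le\varrho/2$. In setting 1, $\varrho=0$. In setting 2,
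$$\varrho=\Big[\Big(1+\frac{\Delta}{2\sigma}\Big)e^{-\Delta/(2\sigma)}\Big]^n\le e^{-n\Delta/(4\sigma)}.$$
In both cases $M\varrho\le1$.

A late participant has $V(\emptyset;\lambda)=\mathbb E\min\{P,\lambda\}$. Its supergradients at $1/20$ lie between $\mathbb P(P>1/20)$ and $\mathbb P(P\ge1/20)$. The indicator of either event differs from $P$ by at most $20\min\{P,1-P\}$. At price $1/20$, total expected late spending is therefore within 10 of $M/2$.

Early participants are indifferent at this price and can absorb the rest of the budget, so the price is optimal in (4). By complementary slackness, and allowing for one rounded participant, RIA keeps an amount within 11 of $M/2$ for week 2. This amount equals the number of unpaid early participants. If $S\sim\text{Binomial}(M,1/2)$ counts the late participants with $\omega=1$, the expected loss of RIA is thus at least
$$M/40+\mathbb E(S-M/2)^+-12.$$

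Another policy keeps $M/2+\sqrt M$ for week 2 and pays late participants with $P>1/2$ until the money runs out. It misclassifies at most $1/2$ of a participant in expectation. Its expected loss is therefore at most
$$\frac M{40}+\frac{\sqrt M}{20}+\mathbb E\big(S-M/2-\sqrt M\big)^++\frac12\ \le\ \frac M{40}+\frac{\sqrt M}{20}+\frac{\sqrt M}{16}+\frac12,$$
where we used $(x-a)^+\le x^2/(4a)$. By the central limit theorem and the bounded second moments, $\mathbb E(S-M/2)^+/\sqrt M\to1/\sqrt{8\pi}>0.199$. For large $M$, the gap therefore exceeds $0.08\sqrt M>\sqrt N/20$. ∎
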